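\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\renewcommand{\theenumi}{\roman{enumi}}

\newcommand{\tr}{{\rm tr}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\supp}{{\rm supp}\,}
\newcommand{\ac}{{\rm ac}}
\newcommand{\sg}{{\rm s}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\mA}{\mathbf A}
\newcommand{\mB}{\mathbf B}
\newcommand{\mI}{\mathbf I}
\newcommand{\mX}{\mathbf X}
\newcommand{\MW}{\mathbf W}
\newcommand{\eps}{\epsilon}
\newcommand{\dbar}{\bar\partial}

\title[Singular Spectrum of Girko's Block-Matrix]{The Singular Part of the Limiting Spectrum of Girko's Block-Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

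\begin{document}

\begin{abstract}
We study the limiting spectral distribution $\nu$ of
$\mI_k\otimes\mA_n+\MW_k\otimes\mB_n$ when $\MW_k$ has a
semicircular limit and the Hermitian blocks satisfy Oraby's moment
hypothesis. If the limiting law of $\mB_n$ is not $\delta_0$, we
bound the absolutely continuous mass of $\nu$ from below, with the
best constant. For $\mB_n^2=\mI_n$ the bound is
$8/(3\pi\sqrt{3\Var(\nu)})$. We also show that the nonzero singular
parts which occur with $\mB_n^2=\mI_n$ are, up to a constant factor,
exactly the compactly supported singular measures whose logarithmic
potential is bounded below.
\end{abstract}

\maketitle

\section{Introduction and main results}

Girko's block-matrix is
$\bB_{n,k}=\mI_k\otimes\mA_n+\MW_k\otimes\mB_n$, where $\mA_n$ and
$\mB_n$ are Hermitian of order $n$ and $\MW_k$ is a Wigner matrix of
order $k$. Girko \cite{Girko} analyzed it for positive definite
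$\mB_n$. Oraby \cite{Oraby} dropped positivity, wrote the limiting
spectral distribution as an integral, and computed its density for
Gaussian and Wishart blocks. In this paper we determine how much of
this absolute continuity survives for general blocks.

We write $\mu_{\mA}$ for the empirical spectral measure of $\mA$,
$\tr_n$ for the normalized trace, and $\gamma$ for the semicircular
law on $[-2,2]$. The Lebesgue decomposition of a measure on $\R$ is
$\mu=\mu_\ac+\mu_\sg$.

Call the sequence $(\mA_n,\mB_n)$ \emph{admissible} if, for every
real $t$, the moments of $\mu_{\mA_n+t\mB_n}$ converge to those of a
probability measure $\psi(t;\cdot)$, and the supports of these
measures are bounded locally uniformly in $t$. Suppose that the
moments of $\mu_{\MW_k}$ converge almost surely to those of $\gamma$.
Then \cite[Theorem 1]{Oraby} states that, for admissible blocks, both
iterated limits of $\mu_{\bB_{n,k}}$ are almost surely equal to
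\begin{equation}\label{nu}
\nu(dx)=\int_\R\psi(t;dx)\,\gamma(dt).
\end{equation}
The moments of $\mu_{\mA_n+t\mB_n}$ are polynomials in $t$, so their
coefficients converge. In particular, random blocks satisfying the
hypothesis of \cite{Oraby} are almost surely admissible, and it is
enough to consider non-random blocks. The leading coefficients, together
with the triangle inequality for Schatten norms, show that
$\mu_{\mB_n}$ converges in moments to a compactly supported measure
$\mu_{\mB}$. Put
$$b_2=\Big(\int x^2\mu_{\mB}(dx)\Big)^{1/2},\qquad
b_\infty=\max\{|x|:x\in\supp\mu_{\mB}\}.$$
We call an admissible sequence \emph{involutive} if its matrices are
real symmetric, $\sup_n\|\mA_n\|<\infty$, and $\mB_n^2=\mI_n$ for
all $n$.

\begin{thm}\label{mass}
\noindent
\begin{enumerate}
\item For every admissible sequence with $b_\infty>0$,
\begin{equation}\label{bound}
\nu_\ac(\R)\,\sqrt{\Var(\nu)}\ \geq\
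\frac{8}{3\sqrt3\,\pi}\,\frac{b_2^3}{b_\infty^2}.
\end{equation}
\item For every $\ell>2$ and $\varepsilon>0$ there is an involutive
sequence such that
$$\nu_\ac(\R)<\frac{8}{3\pi\ell}+\varepsilon,\qquad
\Big|\Var(\nu)-1-\frac{\ell^2}{3}\Big|<\varepsilon,$$
and $\nu_\sg$ is carried by a compact set of Hausdorff dimension
zero. In particular, the constant in \eqref{bound} cannot be
increased, even for involutive sequences.
\end{enumerate}
\end{thm}

\begin{thm}\label{sing}
Let $\sigma$ be a compactly supported singular probability measure on
$\R$. The following are equivalent.
\begin{enumerate}
\item $\inf_{x\in\R}\int\log|x-s|\,\sigma(ds)>-\infty$.
\item There are $c>0$ and an admissible sequence with
$\limsup_n|\det\mB_n|^{1/n}>0$ such that $\nu_\sg=c\sigma$.
\item There are $c>0$ and an involutive sequence such that
$\psi(t;\cdot)_\sg=c\sigma$ for every $t\in[-2,2]$.
\end{enumerate}
\end{thm}

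\begin{rem}\label{contrast}
If $\mB_n\geq b\mI_n$ with $b>0$, then the eigenvalues of
$\mA_n+t\mB_n$ increase at rate at least $b$, and $\nu$ has a density
bounded by $1/(\pi b)$. If $\mB_n^2=\mI_n$ and $\mB_n$ commutes with
$\mA_n$, the SS-Law \cite[Proposition 4]{Oraby} gives a density
bounded by $1/\pi$. Our examples show that positivity cannot be
replaced by invertibility in the first statement, and that
commutativity cannot be dropped in the second.
\end{rem}

The first statement in Remark \ref{contrast} is a form of spectral
averaging, or of Wegner's estimate \cite{BS,Wegner}. Less is known
for indefinite perturbations. Gesztesy, Naboko and Nichols \cite{GNN}
showed that an eigenvalue of a Hilbert space operator can persist
under such a perturbation. That phenomenon is different from ours,
since by Theorem \ref{sing} an involutive sequence produces no atoms.
Elgart, Shamis and Sodin \cite{ESS} proved H\"older estimates for
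strongly disordered block operators with invertible indefinite
coefficients, with an exponent that tends to zero as the blocks grow.
For blocks of fixed size there is no singular continuous part (see
Section \ref{oneindex}), and Kargin \cite{Kargin} describes
singularities of the density in a related model of fixed size. We
know of no earlier lower bound for $\nu_\ac(\R)$ with indefinite
$\mB_n$, and of no earlier example in which $\nu_\sg\neq0$ and
$\mB_n$ is uniformly invertible.

The necessity of (i) in Theorem \ref{sing} is the subharmonicity
argument of Craig and Simon \cite{CS}. For Schr\"odinger operators,
the modulus of continuity given by that argument is optimal \cite{KG}.
Most of our work goes into the examples. We construct the limit of
$\tr_n\log|x-\mA_n-t\mB_n|$ first, as a plurisubharmonic function of
$(x,t)\in\C^2$. We then approximate it by polynomials, using
H\"ormander's estimate in the manner of Duval and Sibony \cite{DS},
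and obtain the matrices from the theorem of Helton and Vinnikov
\cite{HV}.

\section{Proofs of Theorems \ref{mass} and \ref{sing}}

\subsection{The two restrictions on $\nu$}

Put $\nu_n=\int\mu_{\mA_n+t\mB_n}\gamma(dt)$. Then $\nu_n\to\nu$ in
moments.

\begin{proof}[\textbf{Proof of Theorem \ref{mass}(i)}]
Truncating the eigenvalues of $\mA_n$ and $\mB_n$ at the ends of
their limiting supports changes these matrices by $o(1)$ in
normalized Hilbert--Schmidt norm. By the Hoffman--Wielandt inequality
it does not change $\psi$. We may therefore assume that
$\sup\|\mA_n\|<\infty$ and $\|\mB_n\|\leq b_\infty$. After a
translation we may also assume that $\tr_n\mA_n\to0$, so that
$\Var(\nu)=\lim\tr_n\mA_n^2+b_2^2$.

Let $\mX_t=\mA_n+t\mB_n$ and
$q(t)={\rm sgn}(t)\sqrt{(4-t^2)_+}/(2\pi)$. Define a real measure
$J_n$ by
$$\int f\,dJ_n=\int\tr_n(\mB_nf(\mX_t))\,q(t)\,dt .$$
Clearly $|\int f\,dJ_n|\leq b_\infty\int|f|\,d\nu_n$. If
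$f\in C_c(\R)$ and $f_1(x)=\int_{-\infty}^xf$, then
$\tr_n(\mB_nf(\mX_t))=\frac{d}{dt}\tr_nf_1(\mX_t)$. Since $q$ has
bounded variation, integration by parts gives
$|\int f\,dJ_n|\leq C\|f\|_{L^1}$, as in \cite{BS}. Hence a weak
limit point $J$ of $\{J_n\}$ is absolutely continuous and satisfies
$|J|\leq b_\infty\nu$. Consequently
\begin{equation}\label{current}
|J|\leq b_\infty\nu_\ac .
\end{equation}

For $\ell>0$, take
$f(x)=\frac{3}{2\ell}\int_0^x(1-s^2/\ell^2)_+ds$. Then $|f|\leq1$,
and the divided differences of $f$ satisfy
$$f^{[1]}(x,x')\geq\frac{3}{2\ell}\Big(1-\frac{x^2+x'^2}{2\ell^2}\Big).$$
Let $\Phi(t)=\tr_n(\mB_nf(\mX_t))$. In an eigenbasis of $\mX_t$, the
Daleckii--Krein formula \cite[Theorem V.3.3]{Bhatia} gives
$$\Phi'(t)=\frac1n\sum_{i,j}|B_{ij}|^2f^{[1]}(\lambda_i,\lambda_j)
\geq\frac{3}{2\ell}\Big(\tr_n\mB_n^2-\frac{b_\infty^2}{\ell^2}\tr_n\mX_t^2\Big).$$
Now $\int f\,dJ_n=\int_0^2(\Phi(t)-\Phi(-t))\gamma(dt)$. The absolute
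moments $m_j=\int|t|^j\gamma(dt)$ satisfy $m_1=8/(3\pi)$ and
$m_3=64/(15\pi)<3m_1$. Therefore
\begin{align*}
\int f\,dJ&\geq\frac{3}{2\ell}\Big(m_1b_2^2-\frac{b_\infty^2}{\ell^2}
\big(m_1\lim\tr_n\mA_n^2+\tfrac13m_3b_2^2\big)\Big)\\
&\geq\frac{3m_1}{2\ell}\Big(b_2^2-\frac{b_\infty^2\Var(\nu)}{\ell^2}\Big).
\end{align*}
Choose $\ell^2=3b_\infty^2\Var(\nu)/b_2^2$ and apply \eqref{current}.
\end{proof}

\begin{proof}[\textbf{Proof of (iii)$\Rightarrow$(ii)$\Rightarrow$(i) in Theorem \ref{sing}}]
The first implication follows from \eqref{nu}. For the second, recall
that $\int\log|t-\zeta|\gamma(dt)\geq-\frac12$ for all $\zeta\in\C$.
Indeed, this potential equals $\zeta^2/4-1/2$ on $[-2,2]$, and the
minimum principle applies elsewhere. Factoring
$\det(x-\mA_n-t\mB_n)$ as a polynomial in $t$, we get
$$\int\log|x-s|\,\nu_n(ds)\geq\frac1n\log|\det\mB_n|-\frac12 .$$
Let $n\to\infty$ with $x\notin\R$, and then let $\Im x\to0$. It
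follows that the potential of $\nu$ is bounded below. The potential
of the positive measure $\nu-c\sigma$ is locally bounded above, so
(i) holds.
\end{proof}

\subsection{From potentials to matrices}

For $(x,t)\in\C^2$ we use the notation
$$z=(z_1,z_2)=(x-t,x+t)=\xi+i\eta,\qquad r=|\eta|,\qquad
y=\Im x,\qquad\tau=\Im t .$$
Let $\bH$ be the upper half-plane and $\D$ the unit disc, and put
$$T=\{z\in\bH^2\}=\{y>|\tau|\},\qquad
N=\{\eta_1\eta_2<0\}=\{|y|<|\tau|\}.$$
We abbreviate plurisubharmonic to psh. We need two published results.

The first is \cite[Theorem 4.4.2]{Hormander}. If $\Psi$ is psh on
$\C^2$ and $\alpha$ is a $\dbar$-closed $(0,1)$-form with
$\int|\alpha|^2e^{-\Psi}<\infty$, then $\dbar g=\alpha$ has a
solution with
$\int|g|^2e^{-\Psi}(1+|w|^2)^{-2}\leq\int|\alpha|^2e^{-\Psi}$.

The second is the Helton--Vinnikov theorem \cite{HV,LPR}. Let
$P(x,t)$ be a real polynomial of total degree $d$ in which $x^d$ has
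coefficient one. If $P(\cdot,t)$ has only real zeros for every real
$t$, then $P=\det(x-\mA-t\mB)$ for some real symmetric matrices
$\mA,\mB$ of order $d$.

\begin{lem}\label{realize}
Let $u$ be psh on $\C^2\setminus\R^2$, bounded on bounded sets, and
pluriharmonic on $T$, with
\begin{equation}\label{growth}
u\leq\tfrac12\log(1+|z_1|)+\tfrac12\log(1+|z_2|)+C .
\end{equation}
Suppose that $u(x,t)=\int\log|x-s|\,\psi(t;ds)$ for $x\in\bH$ and
$t\in\R$, where each $\psi(t;\cdot)$ is a compactly supported real
measure of total mass one. Then the $\psi(t;\cdot)$ are positive, and
they are the limits associated with an involutive sequence.
\end{lem}

\begin{proof}
A complex line whose direction is not a multiple of a real vector
meets $\R^2$ in one point, and a point is removable for bounded
subharmonic functions. So the Levi form of $u$ is a positive
distribution on $\C^2$ in these directions, and by continuity in all
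directions. Thus $u$ extends to a psh function on $\C^2$.

Put $w_j=(z_j-i)/(z_j+i)$ and
$\varphi(w)=2u-\log|z_1+i|-\log|z_2+i|$. By \eqref{growth},
$\varphi\leq\log(1+|w_1|)+\log(1+|w_2|)+C$. Hence $\varphi$ extends
across the lines $w_j=1$ to a psh function on $\C^2$. On $\D^2$ we
have $\varphi=\Re f$ with $f$ holomorphic.

Fix $0<\rho<1$ and $\beta\in C_c^\infty(\D^2)$ with $\beta=1$ on
$\sqrt\rho\,\D^2$. Apply H\"ormander's theorem with
$$\Psi=2n\Big(\rho\varphi+(1-\rho)\max_j\log^+|w_j/\rho|\Big),\qquad
\alpha=e^{n\rho f}\dbar\beta .$$
Here $\int|\alpha|^2e^{-\Psi}=O(\rho^{n(1-\rho)})$. The entire
function $q=\beta e^{n\rho f}-g$ is square integrable against
$\prod_j(1+|w_j|)^{-2n-4}$, so it is a polynomial of degree at most
$n$ in each variable. On $\rho\D^2$ the holomorphic function
$ge^{-n\rho f}$ tends to zero in $L^2$. Hence $qe^{-n\rho f}\to1$
locally uniformly there. Replace $q(w)$ by $q(\rho^2w)$, and let
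$\rho\to1$ slowly as $n\to\infty$. For large $n$ we obtain
polynomials $q_n$ of degree at most $n$ in each variable, with no
zeros in the closed bidisc, such that $\frac1n\log|q_n|\to\varphi$
locally uniformly on $\D^2$.

The polynomial $Q_n(x,t)=(z_1+i)^n(z_2+i)^nq_n(w)/q_n(1,1)$ has top
homogeneous part $(x^2-t^2)^n$, and
$\frac1{2n}\partial_xQ_n/Q_n\to2\partial_xu$ on $T$. Let $Q_n^*$ have
the conjugate coefficients, and put $P_n=(Q_n+Q_n^*)/2$. For real
$t$, all zeros of $Q_n(\cdot,t)$ are in the lower half-plane, so
$S=Q_n^*/Q_n$ satisfies $|S|<1$ on $\bH$. Therefore $P_n(\cdot,t)$
has only real zeros, and $P_n=\det(x-\mA_{2n}-t\mB_{2n})$ with real
symmetric matrices. The top homogeneous part shows that
$\mB_{2n}^2=\mI_{2n}$. The Schwarz--Pick inequality gives
$|S'/(1+S)|\leq1/y$. Hence
$$\tr_{2n}(x-\mA_{2n}-t\mB_{2n})^{-1}
=\frac1{2n}\Big(\frac{\partial_xQ_n}{Q_n}+\frac{S'}{1+S}\Big)
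\longrightarrow\int\frac{\psi(t;ds)}{x-s},\qquad x\in\bH .$$
By Stieltjes inversion, $\psi(t;\cdot)$ is positive and is the weak
limit of $\mu_{\mA_{2n}+t\mB_{2n}}$.

For odd orders, adjoin the $1\times1$ blocks $0$ and $1$. Finally,
choose an open bounded interval containing $\supp\psi(0;\cdot)$, and
replace the eigenvalues of $\mA_n$ outside it by zero. This change
has rank $o(n)$, so it preserves all the weak limits. The matrices
are now uniformly bounded, and the moments converge as well.
\end{proof}

\subsection{Three more lemmas}

For $\zeta\in\C^2$ write
$\partial_\zeta=\sum\zeta_j\partial/\partial z_j$, and let
$L=\partial_\zeta\dbar_\zeta$ be the Levi form. Inequalities for $L$
are meant for all $\zeta$, in the sense of distributions. Put
$d=\min(|\eta_1|,|\eta_2|)$ and
$$\omega=\Big(\frac{|\eta_1\zeta_2-\eta_2\zeta_1|^2}{r^3}
+\frac{d^2}{r}|\zeta|^2\Big)\mathbf 1_N .$$
An \emph{inner cone} is a set $N\cap\{d\geq cr\}$ with $c>0$. On it,
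$\omega\geq c^2r|\zeta|^2$. Lemma \ref{symbol} bounds certain errors
by $\omega$, and Lemma \ref{background} supplies a function that
absorbs them.

\begin{lem}\label{symbol}
Let $f$ be a real function on a bounded polydisc centered at the
origin. Suppose that $f(\xi+ir\vartheta)$, where $r>0$ and
$|\vartheta|=1$, is the restriction of a function of
$(\xi,\vartheta,r)$ which is odd in $r$ and has $C^5$ norm at most
one. Then $|Lf|\leq C\omega$ on each inner cone, where $C$ depends
only on the cone and the polydisc.
\end{lem}

\begin{proof}
Taylor's formula gives $f=f_1+r^3f_3(\xi,\vartheta,r)$, where $f_1$
is homogeneous of degree one in $\eta$ and $f_3$ is bounded in $C^2$.
The second derivatives of $r^3f_3$ in $(\xi,\eta)$ are $O(r)$, and so
are the second derivatives of $f_1$ in $\xi$. The Hessian of $f_1$ in
$\eta$ is $O(1/r)$ and annihilates $\eta$, so it contributes
$O(r^{-3}|\eta_1\zeta_2-\eta_2\zeta_1|^2)$. The mixed derivatives
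enter $4Lf_1$ as
$$i\sum_{j,k}(\partial_{\xi_j}\partial_{\eta_k}f_1
-\partial_{\eta_j}\partial_{\xi_k}f_1)\zeta_j\bar\zeta_k,$$
which is a bounded multiple of $\Im(\zeta_1\bar\zeta_2)$. The latter
is invariant under real rotations, so
$$|\Im(\zeta_1\bar\zeta_2)|\leq
r^{-1}|\eta_1\zeta_2-\eta_2\zeta_1||\zeta|
\leq r^{-3}|\eta_1\zeta_2-\eta_2\zeta_1|^2+r|\zeta|^2 .$$
This proves the lemma.
\end{proof}

Given $R\geq1$, cover $\C^2$ by the four sets
\begin{align*}
X_0&=\{|z_1|<2R,\ |z_2|<2R\},& X_1&=\{|z_1|<2R,\ |z_2|>R\},\\
X_2&=\{|z_1|>R,\ |z_2|<2R\},& X_3&=\{|z_1|>R,\ |z_2|>R\}.
\end{align*}
On $X_1$ we use the coordinates $(z_1,-1/z_2)$, and $\eta$, $r$, $d$,
$L$, $\omega$ and inner cones refer to them. We treat $X_2$
symmetrically. The quantities $s_j=\Im z_j/(1+|z_j|^2)$ are unchanged
by $z_j\mapsto-1/z_j$. Define the continuous psh function
$$u_0=\tfrac12\,\mathbb E\log|(z_1-\alpha)(z_2-\beta)-M|,$$
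where $(\alpha,\beta,M)$ is uniform on $[-R_0,R_0]^2\times[0,R_0]$.

\begin{lem}\label{background}
If $R_0$ is large enough, there is $c>0$ such that $Lu_0\geq c\omega$
on $X_0$, on $X_1\cap\{|s_1|<4|s_2|\}$, and on
$X_2\cap\{|s_2|<4|s_1|\}$.
\end{lem}

\begin{proof}
Let $\Lambda=(z_1-\alpha)(z_2-\beta)$, which is a submersion on $N$.
As a function of $\Lambda$, the integral
$\int_0^{R_0}\log|\Lambda-M|\,dM$ has Laplacian equal to $2\pi$ times
length on $[0,R_0]$. For fixed $z\in N$, the function $\Im\Lambda$ is
affine in $(\alpha,\beta)$, with gradient of length $r$. It vanishes
on the line
$$(\alpha,\beta)=(\xi_1-q\eta_1/r,\ \xi_2+q\eta_2/r),\qquad q\in\R,$$
and on this line
$$\Lambda=|\eta_1\eta_2|\Big(1+\frac{q^2}{r^2}\Big),\qquad
\partial_\zeta\Lambda=\frac qr(\eta_1\zeta_2-\eta_2\zeta_1)
+i(\eta_1\zeta_2+\eta_2\zeta_1).$$
Fix $q_0\geq1$. For $z\in X_0\cap N$ and $|q|\leq2q_0$, the point
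$(\alpha,\beta,\Lambda)$ lies in the parameter box once $R_0$ is
large. The coarea formula therefore gives
$$Lu_0\geq\frac cr\int_{q_0\leq|q|\leq2q_0}|\partial_\zeta\Lambda|^2dq
\geq c'\Big(\frac{|\eta_1\zeta_2-\eta_2\zeta_1|^2}{r^3}
+\frac{|\eta_1\zeta_2+\eta_2\zeta_1|^2}{r}\Big),$$
the cross term being odd in $q$. Since $r$ is bounded, the
parallelogram law shows that this is at least $c''\omega$.

On $X_1$ we use the identity
$$(z_1-\alpha')\Big(-\frac1{z_2}-\beta'\Big)-M'
=-\frac{\beta'}{z_2}\big((z_1-\alpha)(z_2-\beta)-M\big),$$
where
$(\alpha,\beta,M)=(\alpha'-M'/\beta',\,-1/\beta',\,M'/\beta'^2)$. A
compact set of primed parameters with $|\beta'|\geq1$ and $M'\geq0$
is mapped injectively, with Jacobian bounded above and below, into
the box for large $R_0$. If $|s_1|<4|s_2|$, then $|\eta_2|/r$ is
bounded below in the coordinates of $X_1$. So for large $q_0$ the
preceding calculation, made in these coordinates, uses only such a
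compact set of parameters, and it gives the same bound. The case of
$X_2$ is symmetric.
\end{proof}

A subharmonic function does not stay psh when it is multiplied by a
cutoff. A function with a subharmonic logarithm behaves better. For
this reason we encode the singular measure in an exponential.

\begin{lem}\label{onevar}
Let $\sigma$ be a singular probability measure on $[0,\frac12]$ whose
potential is bounded below, let $\sigma_1$ be its $1$-periodic
extension, and let $\varepsilon>0$. There are bounded positive upper
semicontinuous functions $V\leq H$ on $\C$, invariant under
conjugation, and a bounded holomorphic function $h$ on $\bH$, such
that:
\begin{enumerate}
\item $V=H$ on $\R$, and $H=\Re h$ on $\bH$;
\item $V$ is at every point the limit of its disc averages,
$\nabla V\in L^2_{\rm loc}$, and
$\Delta V\geq|\nabla V|^2/V-(1+\varepsilon)\pi\Delta|y|$;
\item $-\frac1\pi\frac{d}{dx}\Im h(x+i0)$ is a locally finite real
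measure with singular part $\sigma_1$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mathcal K(x)=\log|2\sin\pi x|-\pi|y|$, which equals
$\log|1-e^{2\pi ix}|$ for $y\geq0$. By hypothesis,
$\sup_{x\in\C}\int|\mathcal K(x-s)|\sigma(ds)<\infty$. For small
$\beta>0$, the contraction principle in the unit ball of the bounded
Borel functions gives a solution of
$$U(x)=\beta\int\mathcal K(x-s)e^{-U(s)}\sigma(ds),$$
and $\sup|U|=O(\beta)$. Put $c=\int e^{-U}d\sigma$ and
$V=e^U/\beta$. Writing $dx$ for length on $\R$, we have
$\Delta|y|=2\,dx$ and $\Delta U=2\pi\beta(e^{-U}\sigma_1-c\,dx)$.

The function $U+\pi\beta c|y|$ is subharmonic and locally bounded. So
the radial mollifications $U_j$ converge to $U$ boundedly, at every
point, and in $W^{1,2}_{\rm loc}$. Testing $\Delta U$ against
$\varphi e^{U_j}$, with $\varphi\in C_c^\infty$, and letting
$j\to\infty$, we get
\begin{equation}\label{chain}
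\Delta V=|\nabla V|^2/V+2\pi(\sigma_1-ce^Udx).
\end{equation}
For small $\beta$ we have $ce^U\leq1+\varepsilon$. The disc averages
of $V$ converge to $V$ by Jensen's inequality and upper
semicontinuity. This proves (ii).

Let $H$ equal $V$ on $\R$, and let it be the Poisson integral of
$V|_\R$ in each half-plane. Then $H$ is upper semicontinuous. Since
$|\sin\pi(x+iy)|$ increases with $|y|$ for real $x$, we have
$V(x+iy)\to V(x)$ as $y\to0$. By the Riesz decomposition, $H-V$ is
in each half-plane the Green potential of $|\nabla V|^2/(2\pi V)$. In
particular, $H\geq V$. Moreover, in the whole plane, $\Delta(H-V)$ is
$-|\nabla V|^2/V$ plus a mixture of harmonic measures on $\R$, and
these are absolutely continuous. By \eqref{chain},
$\Delta H=2\pi\lambda$, where $\lambda$ is a locally finite periodic
real measure on $\R$ with $\lambda_\sg=\sigma_1$.

The difference $H-\int_{[0,1)}\log|2\sin\pi(x-s)|\lambda(ds)$ is
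harmonic as a distribution, periodic, even in $y$, and $O(|y|)$ at
infinity. Hence it is a constant $c_0$. Since $H$ is bounded,
$\lambda([0,1))=0$. So we may take
$$h(x)=c_0+\int_{[0,1)}\log(1-e^{2\pi i(x-s)})\,\lambda(ds).$$
Its imaginary part is bounded by $\frac\pi2|\lambda|([0,1))$, and
$-\frac1\pi\frac d{dx}\Im h(x+i0)=\lambda$.
\end{proof}

\subsection{The construction}

For $\sigma$ as in Lemma \ref{onevar} and $\delta>0$, put
$\sigma_\delta(E)=\delta\,\sigma_1(E/\delta)$. This measure has
period $\delta$ and mass $\delta$ in each period. Both theorems will
follow from the next proposition.

\begin{prop}\label{construct}
Fix $\sigma$ as in Lemma \ref{onevar}, numbers $\ell>m>0$ and
$0<a_0<1/(2\ell)$, and a smooth function $0\leq\chi<1$ with compact
support in
$$D=\{(x,t)\in\R^2:|x|>m,\ |x|+|t|<\ell\}.$$
There is a constant $C$ with the following property. If
$0<a\leq a_0$ and $0<a\delta<1/C$, then there are an involutive
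sequence and a number $c\in[1-Ca\delta,1]$ such that
$$\psi(t;dx)_\sg=c\,a\,\chi(x,t)^2\sigma_\delta(dx)\quad
\text{for all }t\in\R,$$
and $|\Var(\nu)-(1+m^2+\ell^2/3)|\leq Ca\delta$.
\end{prop}

\begin{proof}
Put $\kappa=\pi/(2\ell)$. Apply Lemma \ref{onevar} with
$(1+\varepsilon)a_0=1/(2\ell)$. Replace $V(x)$ by
$a\delta V(x/\delta)$, and rescale $H$ and $h$ in the same way. Then
\begin{equation}\label{data}
0<V\leq H\leq\eps,\qquad|h|\leq\eps,\qquad
\Delta V\geq|\nabla V|^2/V-\kappa\Delta|y|,
\end{equation}
where $\eps$ is a fixed multiple of $a\delta$. The singular part in
Lemma \ref{onevar}(iii) becomes $a\sigma_\delta$. We regard $V,H,h$
as functions of $(x,t)$ that depend only on $x$. All cutoffs and
constants below are independent of $a$ and $\delta$.

\smallskip
\emph{Step 1: the unperturbed potential.} Let
$$u_1=\frac1{4\ell}\int_{-\ell}^{\ell}\log|x^2-(t+\alpha)^2-m^2|\,d\alpha .$$
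This is a continuous psh function. For $x\notin[-m,m]$, let
$$p(x)=\sqrt{x^2-m^2}=x+\frac1\pi\int_{-m}^m\frac{\sqrt{m^2-s^2}}{s-x}\,ds .$$
Then $u_1$ is the mean of the values at $p-t$ and $p+t$ of the
potential of the uniform law on $[-\ell,\ell]$. In the strip
$|\Re w|<\ell$ that potential is $\kappa|\Im w|$ plus a harmonic
function. Hence, on a bounded conjugation-invariant complex
neighborhood $\Omega$ of $D$,
\begin{equation}\label{crease}
u_1=\kappa\max(|\Im p|,|\tau|)+\Pi,\qquad\Pi\text{ pluriharmonic}.
\end{equation}
The integral formula for $p$ shows that, for some
$c_1\in(0,\frac18)$,
\begin{equation}\label{imp}
|\Im p|=|y|+|\Im(p-x)|\geq(1+4c_1)|y|\qquad\text{on }\Omega .
\end{equation}
Fix $R\geq1$ with $\Omega\subset\{|z_1|,|z_2|<R/2\}$, and fix $u_0$
as in Lemma \ref{background}.

By Borel's lemma, $\chi$ has an extension $g\in C_c^\infty(\Omega)$
such that $g(\bar z)=\overline{g(z)}$ and $\dbar g$ vanishes to
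infinite order on $\R^2$. Cutting it off close to $\R^2$, we arrange
that $|g|\leq1$. Put $F=g^2h$ on $\{y>0\}$. By Cauchy's estimates for
$h$, on $\{y\geq r/4\}\supset T$ we have
\begin{equation}\label{flat}
|\nabla^i\dbar F|\leq C_{i,j}\,\eps\,r^j\qquad\text{for all }i,j\geq0 .
\end{equation}

\smallskip
\emph{Step 2: a holomorphic correction of $F$.} Let
$F_0=\chi^2h(x+i0)$ on $\R^2$, and define
$$\Theta(z)=\frac1{(2\pi i)^2}\iint_{\R^2}
\frac{F_0(\xi)+\overline{F_0(\xi)}}{(\xi_1-z_1)(\xi_2-z_2)}\,d\xi_1d\xi_2 .$$
This function is holomorphic on $(\hat\C\setminus[-R/2,R/2])^2$,
where $\hat\C$ is the Riemann sphere, and
$\Theta(\bar z)=\overline{\Theta(z)}$. Let
$E=\bH\cup\{|w|>R\}\subset\hat\C$. Note that $g$ vanishes near
$E^2\setminus T$, and set $F=0$ there. We claim that there is
$G\in C^5(\hat\C^2)$ with
\begin{equation}\label{cousin}
\|G\|_{C^5}\leq C\eps,\qquad\Theta=F+G\quad\text{on }E^2 .
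\end{equation}

In one variable, put
$$\mathcal Cf(w)=\frac1{2\pi i}\int_\R\frac{f(s)}{s-w}\,ds,\qquad
\mathcal Sf(w)=\frac1\pi\int_\bH\frac{f(s)}{w-s}\,dA(s).$$
For $f$ smooth on $\overline\bH$ and supported in $|w|\leq R/2$, the
Cauchy--Pompeiu formula reads
$f\mathbf 1_\bH=\mathcal Cf+\mathcal S\dbar f$ off $\R$. The operator
$\mathcal S$ is bounded in the supremum norm on such functions. It
commutes with the horizontal derivative, and
$\dbar\mathcal Sf=f\mathbf 1_\bH$. So, on each side of $\R$, every
derivative of $\mathcal Sf$ and of $\mathcal Cf$ is bounded in terms
of finitely many derivatives of $f$. Both functions are holomorphic
for $|w|>R/2$, including at $\infty$.

Let $f_j=\partial F/\partial\bar z_j$ on $T$. By \eqref{flat}, $f_j$
is smooth on the closure of $T$. Apply the Cauchy--Pompeiu formula to
$F$ in $z_1$, and then to $F(\xi_1,\cdot)$ in $z_2$. The second
application is justified by a vertical translation and bounded
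convergence. With subscripts indicating the variable, we get on $E^2$
$$F=\mathcal C_1\mathcal C_2F_0+\mathcal C_1\mathcal S_2f_2+\mathcal S_1f_1,
\qquad
\mathcal C_2\overline{F_0}(\xi_1,z_2)=\overline{\mathcal S_2f_2(\xi_1,\bar z_2)},$$
where $f_1$ is read as zero for $z_2\notin\bH$. Therefore
$$\Theta-F=\mathcal C_1\Big[\overline{\mathcal S_2f_2(\cdot,\bar z_2)}
-\mathcal S_2f_2(\cdot,z_2)\Big]-\mathcal S_1f_1 .$$
By \eqref{flat}, each derivative of the right side is $O(\eps)$ on
the Lipschitz domain $E^2$. Stein's theorem \cite[Chapter VI,
Theorem 5]{Stein} provides a bounded extension operator for
$W^{6,\infty}$ on such a domain, and \eqref{cousin} follows.

We wish to add $\Re\Theta$ to $u_1$ on $T$. The next steps extend
$\Re G$ and $\Re F$ beyond $T$, with errors that a small multiple of
$u_0$ absorbs.

\smallskip
\emph{Step 3: extension of $\Re G$.} Choose a smooth real function
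$\theta$ on $\R^2\setminus\{0\}$, homogeneous of degree zero, with
$\theta(s)+\theta(-s)=1$, and with $\theta(s)=1$ when
$s_1+s_2\geq\frac12|s_1-s_2|$. With $s=(s_1,s_2)$ as in Lemma
\ref{background}, put
$$v_2(z)=\theta(s)\Re G(z)+\theta(-s)\Re G(\bar z),\qquad
u_2=v_2+K_2\eps u_0 .$$
The large constant $K_2$ is fixed in Step 4. We claim that
\begin{equation}\label{v2}
|Lv_2|\leq C\eps\omega\quad\text{on each inner cone of $X_0$, $X_1$ or $X_2$}.
\end{equation}
Indeed,
$$v_2=\tfrac12\Re\big(G(z)+G(\bar z)\big)
+\big(\theta(s)-\tfrac12\big)\Re\big(G(z)-G(\bar z)\big).$$
Since $\dbar G=-\dbar F$ on $T$, \eqref{flat} shows that $\dbar G$
and its derivatives up to order four vanish at real points. So the
Levi form of the first term is $O(\eps r^2|\zeta|^2)$. Lemma
\ref{symbol} applies to the second term, because $\theta(s)$ is the
value of $\theta$ at the vector with entries
$\vartheta_j/(1+\xi_j^2+r^2\vartheta_j^2)$, which is even in $r$.

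On $X_3$ we have $v_2=\Re\Theta$, which is pluriharmonic. The same
holds on $X_1$ where $s_1s_2>0$ or $|s_1|>3|s_2|$. At a point of
$X_1\cap N$ with $s_2\geq3|s_1|$ we have $v_2=\Re G$. Since
$\dbar G=0$ on $X_1\cap\{\eta_1>0\}$, Taylor's formula gives
$|Lv_2|\leq C\eps\eta_1^2|\zeta|^2\leq C'\eps\omega$ there. The
conjugate points are covered by symmetry, and the rest of $X_1\cap N$
lies in an inner cone. We treat $X_2$ in the same way. By Lemma
\ref{background}, $u_2$ is psh on $(X_1\cup X_2\cup X_3)\setminus\R^2$
when $K_2$ is large.

\smallskip
\emph{Step 4: extension of $\Re F$.} We work in $X_0\setminus\R^2$.
Choose a conjugation-invariant $\rho\in C_c^\infty(\Omega)$ with
$0\leq\rho\leq1$ and $\rho=1$ on $\supp g$. Choose a smooth even
function $0\leq\phi(\eta)\leq1$, homogeneous of degree zero, equal to
$1$ for $|y|\leq|\tau|/4$ and to $0$ for $|y|\geq|\tau|/2$. Put
$w=\rho\phi r^2$ and
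\begin{align*}
v'&=\Re(g^2h)+\eps^{-1}w^2|h|^2-K_1\eps\rho\phi r\qquad(y>0),\\
v''&=|g|^2V-K_1\eps\rho(1-\phi)r .
\end{align*}
Extend $v'$ to $y<0$ by $v'(\bar z)=v'(z)$. Let $v_1=\max(v',v'')$
for $y\neq0$, and $v_1=v''$ for $y=0$. Since $g$ is real on $\R^2$,
$$\big|\Re(g^2h)-|g|^2H\big|+\eps^{-1}w^2|h|^2\leq C\eps\rho r .$$
We take $K_1$ equal to this constant $C$. Then
\begin{equation}\label{order}
v'\geq v''\ \text{ where }\phi=0,\qquad
v_1\leq|g|^2H\ \text{ where }\phi=1 .
\end{equation}
We now show that, for large $K_2$,
\begin{enumerate}
\item[(a)] $u_2$ is psh on $\{|y|<(1-c_1)|\tau|\}$;
\item[(b)] $v'+u_2$ is psh on $\{y\neq0\}$;
\item[(c)] $v''+\kappa|y|+u_2$ is psh on $\{|y|<\frac34|\tau|\}$.
\end{enumerate}
Statement (a) follows from \eqref{v2} and Lemma \ref{background}. In
(b) and (c), the terms containing $K_1$ have Levi form
$O(\eps\omega)$ on inner cones, by Lemma \ref{symbol}.

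For (b), it is enough to prove $L(v'+v_2)\geq-C\eps\omega$ on
$\{y>0\}$, where $v'+v_2$ is of class $C^2$. On $T$ this function is
$\Re\Theta$. If $c_2$ is small, then on $N\cap\{y>0,\ d<c_2r\}$ we
have $\theta=1$ and $\phi=0$, so $v'+v_2=\Re(F+G)$. Such a point is
joined to the closure of $T$ by a segment of length $d$ inside
$\{y\geq r/4\}$. The form $\dbar(F+G)$ vanishes on $T$, and its
derivatives up to order three are $O(\eps)$ along the segment. Hence
$|L(v'+v_2)|\leq C\eps d^2|\zeta|^2\leq C'\eps\omega$.

There remains the inner cone $d\geq c_2r$, where \eqref{v2} applies.
Write $h_\zeta=\partial_\zeta h$. Using the flatness of $\dbar g$ and
the bounds $|\nabla^jw|\leq Cr^{2-j}$ for $j\leq2$, we have
\begin{align*}
L\Re(g^2h)&=\Re\big(h_\zeta\dbar_\zeta(g^2)+hL(g^2)\big)
\geq-Cr^3|g||h_\zeta||\zeta|-C\eps r^2|\zeta|^2,\\
L(w^2|h|^2)&=w^2|h_\zeta|^2+4w\Re(h_\zeta\bar h\,\dbar_\zeta w)+|h|^2L(w^2)
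\geq\tfrac12w^2|h_\zeta|^2-C\eps^2r^2|\zeta|^2 .
\end{align*}
Where $\phi=1$ and $g\neq0$ we have $w=r^2$, so
$$Cr^3|h_\zeta||\zeta|\leq\frac{w^2|h_\zeta|^2}{2\eps}+C'\eps r^2|\zeta|^2 .$$
Where $\phi\neq1$ we have $y>|\tau|/4$, so
$|h_\zeta|\leq C\eps|\zeta|/r$. In all cases the first two terms of
$v'$ together have Levi form at least $-C\eps r^2|\zeta|^2$. This
proves (b).

For (c), note that
$|\partial_\zeta|g|^2|\leq|g|(|\partial_\zeta g|+|\dbar_\zeta g|)$
and
$L|g|^2=|\partial_\zeta g|^2+|\dbar_\zeta g|^2+2\Re(\bar gLg)$. Use
\eqref{data} and $|g|\leq1$, and then complete the square:
\begin{align*}
L(|g|^2V+\kappa|y|)
&\geq|g|^2\frac{|\partial_\zeta V|^2}{V}
-2|g|\big(|\partial_\zeta g|+|\dbar_\zeta g|\big)|\partial_\zeta V|+VL|g|^2\\
&\geq-2V\big(|\partial_\zeta g||\dbar_\zeta g|+|Lg|\big)
\ \geq\ -C\eps r^2|\zeta|^2 .
\end{align*}
So the function in (c) has a nonnegative Levi form for large $K_2$.
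It is at every point the limit of its averages, and is therefore psh.
We now fix $K_2$.

It follows that
\begin{equation}\label{glued}
v_1+\kappa|y|+u_2\quad\text{is psh on }X_0\setminus\R^2 .
\end{equation}
For $|y|>|\tau|/2$ this is a consequence of (b) and \eqref{order}.
For $0<|y|<\frac34|\tau|$ the function is a maximum of two psh
functions. At a point with $y=0$ we have $v_1=v''=|g|^2H$, while
$v''\leq v_1\leq|g|^2H$ nearby. The upper bound gives upper
semicontinuity at that point. The lower bound and (c) give the
sub-mean-value inequality there.

Outside $\supp\rho$ we have $v'=v''=0$. So (a), (b) and Step 3 also
show that $u_2$ is psh on $\C^2\setminus(\R^2\cup\supp\rho)$.

\smallskip
\emph{Step 5: the matrices.} Define $u$ on $\C^2\setminus\R^2$ by
$$(1+K_2\eps)u=
\begin{cases}
\max(\kappa|\Im p|+v_1,\ \kappa|\tau|)+\Pi+u_2&\text{on }\Omega,\\
u_1+u_2&\text{off }\supp\rho .
\end{cases}$$
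By \eqref{crease} the two formulas agree on the overlap, and the
second is psh. By \eqref{imp} and \eqref{glued},
$\kappa|\Im p|+v_1+u_2$ is psh on $\Omega\setminus\R^2$. By (a),
$\kappa|\tau|+u_2$ is psh for $|y|<(1-c_1)|\tau|$. For
$|y|>(1-2c_1)|\tau|$, \eqref{imp} gives $|\Im p|-|\tau|\geq c_3r$
with $c_3>0$. Since $v_1\geq-K_1\eps r$, the maximum is there equal
to its first entry, provided $\eps$ is small. Thus $u$ is psh on
$\C^2\setminus\R^2$.

The functions $v_1$ and $v_2$ are bounded. So $u$ is bounded on
bounded sets and satisfies \eqref{growth}. On $T$,
\begin{equation}\label{onT}
(1+K_2\eps)u=u_1+K_2\eps u_0+\Re\Theta .
\end{equation}
This is pluriharmonic, because
$(z_1-\alpha)(z_2-\beta)\notin[0,\infty)$ on $T$.

Fix a real $t$. Then $u_0(\cdot,t)$ and $u_1(\cdot,t)$ are the
potentials of the mean spectral measures $\psi_0(t;\cdot)$ and
$\psi_1(t;\cdot)$ of
$$\begin{pmatrix}\alpha+t&\sqrt M\\ \sqrt M&\beta-t\end{pmatrix}
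\quad\text{and}\quad
\begin{pmatrix}\alpha+t&m\\ m&-\alpha-t\end{pmatrix},$$
with the parameters distributed as in the definitions of $u_0$ and
$u_1$. Both measures are absolutely continuous. For $\psi_0$ this is
seen by conditioning on $\alpha-\beta$ and $M$. For $\psi_1$ the
eigenvalues are $\pm\sqrt{(\alpha+t)^2+m^2}$.

As a function of $x\in\bH$, $\Theta$ is bounded and vanishes at
infinity. The boundary value of its imaginary part is
$$n_t(x)=\chi(x,t)^2\,\Im h(x+i0)+\Im G(x-t,x+t).$$
This function is $O(\eps)$, has bounded variation, and vanishes for
$|x|>R+|t|$. Hence
$$\Theta=\frac1\pi\int\frac{n_t(s)}{s-x}\,ds=\int\log(x-s)\,\lambda_t(ds),
\qquad\lambda_t=-\frac1\pi n_t' .$$
The measure $\lambda_t$ has total mass zero and singular part
$a\chi(\cdot,t)^2\sigma_\delta$. By \eqref{onT}, Lemma \ref{realize}
applies with
$$\psi(t;\cdot)=\frac{\psi_1(t;\cdot)+K_2\eps\psi_0(t;\cdot)+\lambda_t}{1+K_2\eps}.$$
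This gives the stated singular part, with $c=1/(1+K_2\eps)$. Finally,
$\psi_1(t;\cdot)$ has mean zero and second moment
$t^2+m^2+\ell^2/3$, and the first two moments of $\lambda_t$ are
$O(\eps)$ for $|t|\leq2$. The estimate for $\Var(\nu)$ follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{mass}(ii)}]
Let $\sigma$ be the natural measure on the symmetric Cantor set in
$[0,\frac12]$ whose $j$th generation consists of $2^j$ intervals of
length $\frac12\,4^{-j^2}$. This set has Hausdorff dimension zero.
The potential of $\sigma$ is bounded below, because
$\sum j^22^{-j}<\infty$.

Apply Proposition \ref{construct} with $a=a_0$, and let
$\delta\to0$. All the singular parts $\psi(t;\cdot)_\sg$ are carried
by the same finite union of copies of the Cantor set. Hence
$\nu_\sg=\int\psi(t;\cdot)_\sg\gamma(dt)$. Since $\sigma_\delta$
tends vaguely to Lebesgue measure,
$$\nu_\sg(\R)\to a_0\iint\chi(x,t)^2\,dx\,\gamma(dt),\qquad
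\Var(\nu)\to1+m^2+\ell^2/3 .$$
Take $m$ small, $a_0$ close to $1/(2\ell)$, and $\chi$ close to the
indicator of $D$. The first limit is then as close as we like to
$$\frac1{2\ell}\int2(\ell-|t|)\,\gamma(dt)=1-\frac8{3\pi\ell}.$$
This gives the required sequences. For them $b_2=b_\infty=1$, and
$\frac{8}{3\pi\ell}\sqrt{1+\ell^2/3}\to\frac8{3\sqrt3\,\pi}$ as
$\ell\to\infty$. So the constant in \eqref{bound} is optimal.
\end{proof}

\begin{proof}[\textbf{Proof of (i)$\Rightarrow$(iii) in Theorem \ref{sing}}]
After a translation, $\supp\sigma\subset[2,\ell-3]$ for some
$\ell>5$. Take $m=1$, $\delta=2\ell$, and $\chi=\frac12$ on
$[2,\ell-3]\times[-2,2]$. Let $\tilde\sigma$ be the image of $\sigma$
under $x\mapsto x/\delta$. The restriction of $\tilde\sigma_\delta$
to $(-\ell,\ell)$ is $\delta\sigma$. Apply Proposition
\ref{construct} to $\tilde\sigma$, with $a$ small.
\end{proof}

\begin{rem}
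The constant in \eqref{bound} is optimal for each value of
$b_2/b_\infty\in(0,1]$. Indeed, center $\nu$ and adjoin zero blocks
that occupy a proportion $1-q$ of the dimension. Then $\nu_\ac(\R)$,
$\Var(\nu)$ and $b_2^2$ are each multiplied by $q$. Both sides of
\eqref{bound} are therefore multiplied by $q^{3/2}$.
\end{rem}

\section{Applications}

\subsection{Sets that the limiting spectrum cannot charge}

By Remark \ref{contrast}, sets of Lebesgue measure zero are
$\nu$-null when the $\mB_n$ are uniformly positive definite. For
indefinite blocks the right notion of smallness is capacity.

\begin{cor}
A Borel set $E\subset\R$ satisfies $\nu(E)=0$ for all involutive
sequences if and only if it has logarithmic capacity zero.
\end{cor}

\begin{proof}
We showed that the potential of $\nu$ is bounded below. If
$\nu(E)>0$, then the restriction of $\nu$ to a suitable compact
subset of $E$ is a nonzero measure of finite energy, and $E$ has
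positive capacity.

Conversely, let $E$ contain a compact set $K$ of positive capacity.
If $K$ has positive Lebesgue measure, take $\mB_n=\mI_n$ and
$\mA_n=\alpha\mI_n$ for a suitable $\alpha$. Otherwise the
equilibrium measure of $K$ is singular. Its potential is bounded
below by Frostman's theorem \cite[Theorem 3.3.4]{Ransford}, and
Theorem \ref{sing} applies.
\end{proof}

\subsection{Comments on limits in one index}\label{oneindex}

Let $(\mA_n,\mB_n)$ be a sequence from Theorem \ref{sing}(iii).
Diagonalizing $\MW_k$ gives
$\mu_{\bB_{n,k}}=\int\mu_{\mA_n+t\mB_n}\,\mu_{\MW_k}(dt)$.

\subsubsection{}
Fix $n$ and let $k\to\infty$. The limit is $\nu_n$. By Rellich's
theorem, the eigenvalues of $\mA_n+t\mB_n$ can be labeled so that
they are analytic in $t$. None of them is constant, because $\mB_n$
is invertible. Hence every $\nu_n$ is absolutely continuous, and the
singular part appears only as the blocks grow. For arbitrary
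Hermitian blocks of fixed size, the same argument shows that the
singular part of $\nu_n$ consists of finitely many atoms.

\subsubsection{}
Fix a Hermitian matrix $\MW_k$ with $\|\MW_k\|\leq2$ and let
$n\to\infty$. The limit is $\int\psi(t;\cdot)\mu_{\MW_k}(dt)$, and
its singular part is exactly $c\sigma$. The same holds in \eqref{nu}
when $\gamma$ is replaced by any probability measure on $[-2,2]$.
Thus no smoothness assumption on a limiting law of $\MW_k$ in this
interval restores absolute continuity.

\end{document}
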